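# Are bad solutions rare in wide neural networks without a margin or a correlation assumption?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of "bad" classifiers, those with true error at least $\varepsilon$, among all classifiers that fit $n$ training examples. Martinetz and Martinetz showed that this fraction decays exponentially under a correlation assumption, which we show can fail. We replace the assumption by an exact leave-one-out identity and a geometric inequality. For sufficiently wide deep (leaky) ReLU networks, the fraction then decays at least like $(1-\varepsilon+o(1))^n$ whenever the two classes lie in disjoint open sets. No margin, narrow teacher or quantization is needed, and the bound does not grow with the width. For linear classifiers, a random solution has the optimal PAC sample complexity, and under a margin $\gamma$ its worst-case mean error has the exact order $\sqrt{\ln(n\gamma^2)}/(n\gamma^2)$. For arbitrary classifiers we determine, up to a bounded factor, the best bound that the distribution of the true error can give.

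## 1 Introduction

Large neural networks can fit random labels, and yet they generalize on real ones [2]. One explanation is that gradient descent prefers special solutions [3]. Another is that most solutions are good, so that little preference is needed [1], [4], [5], [6]. This paper is about the second explanation.

Examples $z=(x,y)$ are drawn from a distribution $P$. A classifier $h_w$ with parameters $w$ has the true error
$$E(w)=P\{h_w(x)\neq y\}.$$
A training set $\mathcal S=(z_1,\dots,z_n)$ consists of independent examples, and $w$ is a *solution* if it classifies all of them correctly. We ask what fraction of the solutions has $E(w)\ge\varepsilon$.

Martinetz and Martinetz [1] computed the mean volume of bad solutions. To pass from volume to fraction, they assumed that the fraction is not negatively correlated with the volume of all solutions, and they left open when this holds. The usual alternative is to bound the volume of all solutions from below. PAC-Bayesian bounds contain its logarithm [5], [7], [8], [9], and the bounds of [10], [11] use the volume of perfect classifiers. Buzaglo et al. [11] estimated that volume for quantized networks with a narrow teacher, and for continuous two-layer networks with a margin. Madhow and Wang [12] extended the method to deep networks with continuous weights and to corrupted labels. The bounds of [11], [12] grow linearly with the width, so they are vacuous for networks wider than $n$. Precise asymptotics are known for linear classifiers in special data models [13], [14]. Width-robust learnability is known for tempered square-loss posteriors on the Boolean cube in the mean-field scaling [15].

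Our argument looks instead at how much the solution set grows when one example is removed. The main result, Theorem 3, gives exponential decay for wide deep networks, including problems on which the volume of solutions is too small for the PAC-Bayesian bound to say anything. Three ingredients have predecessors. Volume ratios were used to analyze random solutions by Haussler, Kearns and Schapire [16]. The expansion of the mean solution in leave-one-out densities appears in the cavity method of Opper and Winther [17]. The tail bound in Theorem 1 is an analogue, for random solutions, of the bounds for rules with few support constraints [18], [19].

## 2 Preliminaries, Notations and Definitions

The parameter set $\mathcal W$ carries a probability measure $\mu$, for instance normalized volume. The loss is assumed jointly measurable in $w$ and $z$. Following [1], we write $\langle\cdot\rangle$ for the mean over $\mathcal S$ and use
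$$\begin{aligned}
\omega(\mathcal S)&:\ \text{the measure of the set of solutions},\\
\omega_\varepsilon(\mathcal S)&:\ \text{the measure of the set of solutions with }E(w)\ge\varepsilon,\\
\phi_\varepsilon(\mathcal S)=\omega_\varepsilon(\mathcal S)/\omega(\mathcal S)&:\ \text{the fraction of bad solutions}.
\end{aligned}$$
We put $\phi_\varepsilon=1$ if $\omega=0$. Throughout, $0<\varepsilon<1$ is an absolute threshold. It corresponds to $E_{min}+\varepsilon$ in [1].

The *density of classifiers* (DOC) $D$ is the law of $E(w)$ under $\mu$. More generally, $Q_n$ is the law of $E(w)$ when $\mathcal S$ is drawn first and $w$ is then drawn from $\mu$ conditioned on being a solution. Thus $Q_0=D$ and $\langle\phi_\varepsilon\rangle=Q_n([\varepsilon,1])$.

### 2.1 The leave-one-out sum

Let $\mathcal S^{-i}$ be $\mathcal S$ without $z_i$. For $\omega(\mathcal S)>0$ define
$$\ell_i(\mathcal S)=1-\frac{\omega(\mathcal S)}{\omega(\mathcal S^{-i})},\qquad \Lambda(\mathcal S)=\sum_{i=1}^n\ell_i(\mathcal S).$$
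Here $\ell_i$ is the probability that a random solution of $\mathcal S^{-i}$ misclassifies $z_i$. The sum $\Lambda$ is a soft count of the examples that matter.

### 2.2 Linear classifiers and networks

In both models the labels are $\pm1$, and an output of zero counts as an error.

A *linear classifier* of dimension $N\le\infty$ is $h_w(x)=\operatorname{sign}(w\cdot\psi(x))$. The feature vector $\psi(x)$ is a unit vector in $\mathbb R^N$, or in $\ell^2$ if $N=\infty$. Under $\mu$ the coordinates of $w$ are independent standard Gaussians. For finite $N$ this is equivalent to the uniform measure on the sphere. For $N=\infty$ the series $w\cdot\psi(x)$ converges almost surely for each $x$ and defines a Gaussian process.

Put $u=y\psi(x)$. The problem is *separable* if some unit vector $v$ has $v\cdot u>0$ almost surely. We then write $\rho(\gamma)=P\{v\cdot u<\gamma\}$, which tends to zero with $\gamma$. The problem has *margin* $\gamma$ if $\rho(\gamma)=0$. Separability implies $\omega(\mathcal S)>0$ almost surely.

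A *network* with $H$ hidden layers is
$$h_w(x)=\operatorname{sign}\big(w_{\rm out}\cdot\sigma(W_H\,\sigma(\cdots\sigma(W_1x)))\big),\qquad \sigma(t)=\max(t,at),\quad 0\le a<1.$$
The vector of all weights is uniform on the unit sphere. For $a>0$ this gives the same random classifier as the two-output multi-layer perceptron of [1]. Only the direction of $x$ matters, so we take $x\in\mathbb S^{d-1}$ with $d\ge2$.

## 3 Results

All proofs are in the Appendix. The main theorem of [1] is the identity
$$\langle\omega_\varepsilon\rangle=b_n:=\int_{[\varepsilon,1]}(1-E)^n\,D(dE).\tag{1}$$
Their correlation assumption is equivalent to
$$\langle\phi_\varepsilon\rangle\le\langle\omega_\varepsilon\rangle/\langle\omega\rangle.\tag{2}$$
Our first theorem is a counterpart of (1) for the fraction itself. It holds for any set of classifiers.

**Theorem 1.** *Let $\omega(\mathcal S)>0$ for almost all $\mathcal S$ of size $n$. Then*
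$$\Big\langle\Big(1-\frac{\Lambda(\mathcal S)}n\Big)\phi_\varepsilon(\mathcal S)\Big\rangle=\int_{[\varepsilon,1]}(1-E)\,Q_{n-1}(dE).\tag{3}$$
*Further, let $R$ be a set of examples with $P(R)=1-\rho$ and $\rho<\varepsilon$. Let $k>0$ satisfy $\sum_{i:z_i\in R}\ell_i(\mathcal S)\le k$ for almost all $\mathcal S$ of each size up to $n$. Then*
$$\langle\phi_\varepsilon\rangle\le\theta^{-k}\big(1-(1-\theta)(\varepsilon-\rho)\big)^n\qquad\text{for each }0<\theta\le1.\tag{4}$$

Exponential decay therefore follows as soon as $k=o(n)$. For linear classifiers, geometry supplies such a $k$ for every training set.

**Theorem 2.** *Consider a linear classifier and any training set with $\omega(\mathcal S)>0$. Let $u_i=y_i\psi(x_i)$, and let $v$ be a unit vector.*

*(a) Always $\Lambda(\mathcal S)\le2N$.*

*(b) If $v\cdot u_i\ge\gamma>0$ for all $i$, then $\Lambda(\mathcal S)\le7\gamma^{-2}\sqrt{\ln(e+n\gamma^2)}$.*

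*(c) If $v\cdot u_i\ge0$ for all $i$, then $\sum_i(v\cdot u_i)\,\ell_i(\mathcal S)\le\sqrt{\pi n/2}$.*

None of these bounds involves the volume of the solution set. Taking $\theta=1/2$ in (4) gives:

**Corollary 1.** *For a linear classifier with $\omega(\mathcal S)>0$ almost surely,*
$$\langle\phi_\varepsilon\rangle\le4^Ne^{-\varepsilon n/2}.\tag{5}$$
*If the problem has margin $\gamma$, then*
$$\langle\phi_\varepsilon\rangle\le\exp\Big(5\gamma^{-2}\sqrt{\ln(e+n\gamma^2)}-\varepsilon n/2\Big).\tag{6}$$
*If it is merely separable, then for each $\gamma>0$*
$$\langle\phi_\varepsilon\rangle\le\exp\big(\sqrt n/\gamma-(\varepsilon-\rho(\gamma))\,n/2\big).\tag{7}$$

By (5), a uniformly random separating hyperplane has error below $\varepsilon$ with probability at least $1-\delta$ once
$$n\ge\frac2\varepsilon\Big(N\ln4+\ln\frac1\delta\Big).$$
This removes the factor $\ln(1/\varepsilon)$ from the VC bound and matches, up to a constant, the lower bound for all learning algorithms [20]. The support vector machine was shown to have this optimal order in [19]. By (5), a typical solution has it too.

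Letting $\theta$ tend to zero gives the exact exponent.

**Corollary 2.** *For a linear classifier of any dimension $N\le\infty$ and any separable problem,*
$$\lim_{n\to\infty}\langle\phi_\varepsilon\rangle^{1/n}=\lim_{n\to\infty}\Big(\frac{\langle\omega_\varepsilon\rangle}{\langle\omega\rangle}\Big)^{1/n}=\lim_{n\to\infty}b_n^{1/n}\le1-\varepsilon.$$
*Equality holds at the end if $D([\varepsilon,\varepsilon+\delta])>0$ for each $\delta>0$.*

So the two sides of (2) agree up to a factor $e^{o(n)}$, whatever the correlation is. We now come to networks, with the weights of all layers conditioned on fitting the data.

**Theorem 3.** *Consider networks with $H\ge2$ hidden layers, each of width at least $m$. Suppose that the two classes lie almost surely in disjoint open sets $U_+,U_-\subset\mathbb S^{d-1}$, and let $0<\delta<\varepsilon$. There are a constant $C=C(P,H,a,\varepsilon,\delta)$ and sets $\mathcal G_{n,m}$ of training sets such that, for all $n$ and all widths,*
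$$\big\langle\phi_\varepsilon(\mathcal S)\,\mathbf 1\{\mathcal S\in\mathcal G_{n,m}\}\big\rangle\le C\,(1-\varepsilon+\delta)^n.\tag{8}$$
*The exceptional probability $r_{n,m}=\operatorname{Prob}\{\mathcal S\notin\mathcal G_{n,m}\}$ satisfies:*

*(a) $r_{n,m}\to0$ as $m\to\infty$, for each $n$.*

*(b) If the inputs have a bounded density, then $r_{n,m}\le Cn^3m^{-1/18}$.*

*(c) If $U_+$ and $U_-$ have positive distance, then $r_{n,m}=0$ for $m\ge C\ln(2n)$.*

The hypothesis holds whenever the label is the sign of a continuous function that is almost surely non-zero. This includes teacher networks of any size, and the classes may touch. By Markov's inequality,
$$\operatorname{Prob}\{\phi_\varepsilon(\mathcal S)\ge t\}\le \frac Ct(1-\varepsilon+\delta)^n+r_{n,m}.$$
Adding parameters by widening the network thus never weakens the guarantee.

### 3.1 Mean true error

Let $E_n$ be the mean of $Q_n$, that is, the mean true error of a random solution. For a training set of size $n+1$, each $\ell_i$ has mean $E_n$. Hence $E_n=\langle\Lambda\rangle/(n+1)$, with $\Lambda$ taken on $n+1$ examples. For separable linear problems Theorem 2 gives
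$$E_n\le\frac{2N}{n+1},\qquad\text{and under margin }\gamma,\qquad E_n\le\frac{7\sqrt{\ln(e+(n+1)\gamma^2)}}{(n+1)\gamma^2}.\tag{9}$$
PAC-Bayesian margin arguments in the style of [21] give a full logarithm in the second bound. The square root in (9) cannot be improved.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For each $0<\gamma\le1/4$ and $n\ge30/\gamma^2$, some linear problem with margin $\gamma$ has*
$$E_n\ge c\,\frac{\sqrt{\ln(n\gamma^2)}}{n\gamma^2}.$$

The maximum-margin solution has mean error $O(1/(n\gamma^2))$ [22], and it is the solution selected by gradient descent on the logistic loss [3]. Compared with this rate, choosing a solution at random costs a factor of exact order $\sqrt{\ln(n\gamma^2)}$ in the worst case.

### 3.2 Discussion of results

The bound of [1] depends only on the DOC, whereas Theorems 2 and 3 use the structure of the classifier. How much can the DOC give by itself?

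Let $g(t)=D([0,\min(t,\varepsilon)))$, and let $T$ be the minimum of $n$ independent uniform variables on $[0,1]$. For $b_n>0$ define
$$\Psi_n=\mathbb E\,\frac{b_n}{b_n+g(T)}.$$
The right-hand side of (2) equals $b_n/(b_n+\mathbb Eg(T))$. The two expressions differ only in the position of the mean.

**Theorem 5.** *Let $b_n>0$. Every set of classifiers and every problem with DOC $D$ satisfy*
$$\langle\phi_\varepsilon\rangle\le\Big(1+\frac{b_{n-1}}{b_n}\Big)\Psi_n.$$
*The supremum of $\langle\phi_\varepsilon\rangle$ over all sets of classifiers and problems with this DOC is at least $\Psi_n$.*

By the Cauchy–Schwarz inequality, $b_{n-1}/b_n$ is non-increasing in $n$. So $\Psi_n$ is the optimal unconditional DOC bound up to a bounded factor. Three cases show what it contains.

- If $D(\{0\})>0$, then $\Psi_n\le b_n/D(\{0\})$. This is the bound of [10].
- If $g(t)\asymp t^\alpha$ with $\alpha>1$, then $c\,b_n^{1/\alpha}\le\Psi_n\le Cn\,b_n^{1/\alpha}$. A perceptron with $N\ge3$, uniform inputs on the sphere and a linear teacher has $\alpha=N-1$. Its DOC therefore guarantees only a share $1/(N-1)$ of the exponent in Corollary 2.
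- If all classifiers have error at least $E_{min}>0$, then $\Psi_n\ge1-(1-E_{min})^n$. The DOC then guarantees no decay at all.

## 4 Examples

Two examples show that the earlier approaches do not reach the cases treated here.

### 4.1 A perceptron with negative correlation

Let $N=3$ and $\varepsilon=1/2$. With probability $3/5$ let $u$ be the third basis vector. Otherwise let $u$ be one of two unit vectors in the orthogonal plane, each with probability $1/5$, which enclose the angle $\pi-\eta$. This problem has a positive margin.

A classifier is bad exactly when $w_3\le0$. Hence $\phi_\varepsilon=1/2$ if the third basis vector is missing from $\mathcal S$, and $\phi_\varepsilon=0$ otherwise. As $\eta\to0$, the DOC tends to equal masses at $1/5$ and $4/5$. Therefore
$$\langle\phi_\varepsilon\rangle=\frac12\Big(\frac25\Big)^n,\qquad \frac{\langle\omega_\varepsilon\rangle}{\langle\omega\rangle}\longrightarrow\frac1{4^n+1}.$$
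For each $n\ge2$ and small enough $\eta$, inequality (2) fails by a factor larger than $\frac12(8/5)^n$.

### 4.2 Classes without a margin

Choose disjoint open caps on the sphere, indexed by $j\ge1$. Into cap $j$ put two oppositely labelled points at an angle of at most $e^{-8^j}$, each with probability $2^{-j-1}$. Theorem 3(a) applies to this problem.

The kernel $\kappa_H$ of the infinitely wide network, given in the Appendix, satisfies $\kappa_H(t)\ge t$. This network thus assigns different labels to two inputs at angle $\eta$ with probability at most $\eta/\pi$. With probability tending to one, $\mathcal S$ contains both points of cap $\lfloor\frac12\log_2n\rfloor$, and then $\ln(1/\omega(\mathcal S))\ge n^{3/2}/8$. Bounds in terms of $\ln(1/\omega)/n$ diverge, and the perfect classifiers have measure zero. Bad solutions are exponentially rare nevertheless.

## 5 Discussion

For noise-free classes in disjoint open sets, bad solutions of sufficiently wide deep networks are exponentially rare. The reason is that, in the wide limit, removing a typical example hardly enlarges the solution set. Identity (3) turns this stability into the decay rate that [1] obtained for the mean volume.

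The results have limits. The constant in Theorem 3 depends on the problem and may be very large in high input dimension. The polynomial width in part (b) has not been optimized, and at moderate widths the narrow-teacher bounds [11], [12] can be stronger. Label noise is not covered by Theorem 3, and Theorem 5 shows that the DOC alone cannot cover it. Finally, we have studied random solutions and make no claim that gradient descent samples them. It remains open whether Theorem 3(a) holds for every measurable noise-free labelling.

## A Appendix

### Proofs

**Theorem 1:**

*Proof.* By definition, $(1-\ell_n)\phi_\varepsilon(\mathcal S)=\omega_\varepsilon(\mathcal S)/\omega(\mathcal S^{-n})$. A fixed solution $w$ of $\mathcal S^{-n}$ classifies $z_n$ correctly with probability $1-E(w)$. By Fubini's theorem, the mean of this ratio is the right-hand side of (3). The same holds with any index in place of $n$, and averaging over the indices proves (3).

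We first prove (4) for $\rho=0$. Let $p_j=Q_j([\varepsilon,1])$. For $k<j\le n$, identity (3) gives
$$p_j\le\frac{j(1-\varepsilon)}{j-k}\,p_{j-1}.$$
We show by induction on $j$ that $p_j\le F_j(\theta):=\theta^{-k}(1-\varepsilon+\theta\varepsilon)^j$ for all $\theta\in(0,1]$.

If $j\varepsilon\le k$, then $F_j(\theta)\ge\theta^{j\varepsilon-k}\ge1$ by the weighted AM–GM inequality. If $j\varepsilon>k$, differentiation shows that $F_j$ is minimal at
$$\theta_j=\frac{k(1-\varepsilon)}{\varepsilon(j-k)}\in(0,1),\qquad\text{where}\qquad1-\varepsilon+\theta_j\varepsilon=\frac{j(1-\varepsilon)}{j-k}.$$
Hence $p_j\le(1-\varepsilon+\theta_j\varepsilon)F_{j-1}(\theta_j)=F_j(\theta_j)$, which completes the induction.

For $\rho>0$, condition on the positions and values of the examples outside $R$. Replace $\mu$ by $\mu$ conditioned on classifying them correctly, and replace $P$ by $P(\cdot\mid R)$. The remaining $n'$ examples are an independent sample of this new problem. Its leave-one-out sum is $\sum_{i:z_i\in R}\ell_i$, which is almost surely at most $k$ for each sample size up to $n'$.

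A classifier with $E(w)\ge\varepsilon$ has error at least $\varepsilon'=(\varepsilon-\rho)/(1-\rho)$ in the new problem. So the conditional mean of $\phi_\varepsilon$ is at most $\theta^{-k}(1-(1-\theta)\varepsilon')^{n'}$. Averaging over $n'\sim\operatorname{Bin}(n,1-\rho)$ gives (4). ∎

**Theorem 2:**

We use Prékopa's theorem that marginals of log-concave functions are log-concave [23], and a one-dimensional lemma.

**Lemma.** *Let $X$ have a density $q$ for which $q(t)e^{t^2/2}$ is log-concave. Let $\ell=\operatorname{Prob}\{X\le0\}\in(0,1)$, $\alpha=q(0)/(1-\ell)$ and $\beta=\mathbb E[X\mid X>0]$. Then*

*(i) $\ell/2\le\alpha\beta\le1$;*

*(ii) $\ell\le\sqrt{\pi/2}\,\alpha$;*

*(iii) $\alpha\beta\le(\tau+1)\alpha+3e^{-3\tau^2/32}$ for each $\tau\ge2$.*

*Proof.* The point $0$ is interior to the support, so $q$ is positive and continuous there. Let $F$ be the distribution function. Let $p=q/(1-\ell)$ be the conditional density on $[0,\infty)$, taken upper semicontinuous.

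(i) Both $F$ and $1-F$ are log-concave. The latter gives $1-F(t)\le(1-\ell)e^{-\alpha t}$, and so $\beta\le1/\alpha$. The former says that $q/F$ is non-increasing, so $q(t)\le q(0)/\ell$ for $t>0$. Thus $p\le\alpha/\ell$. A density on $[0,\infty)$ with this bound has mean at least $\ell/(2\alpha)$.

(ii) A log-concave function is bounded by its value at $0$ on at least one of the two half-lines. On that half-line $q(t)\le q(0)e^{-t^2/2}$. Hence $\ell(1-\ell)\le\min(\ell,1-\ell)\le\sqrt{\pi/2}\,q(0)$.

(iii) Let $t_0\ge0$ maximize $p$. Concavity of $\ln p(t)+t^2/2$ has two consequences. First, $p(t)\ge\alpha e^{t(t_0-t)/2}$ on $[0,t_0]$. Integration over $[t_0/4,3t_0/4]$ gives $\alpha t_0\le2e^{-3t_0^2/32}$. Second, $p(t_0+s)e^{s^2/2}$ is non-increasing for $s\ge0$. The excess over $t_0$ is therefore stochastically dominated by the modulus of a standard Gaussian, and $\beta\le t_0+1$.

If $t_0\le\tau$, then $\alpha\beta\le(\tau+1)\alpha$. Otherwise $\alpha\beta\le\frac32\alpha t_0\le3e^{-3\tau^2/32}$. ∎

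*Proof of Theorem 2.* Deleting an example with $\ell_i=0$ leaves $\omega(\mathcal S)$ unchanged and cannot decrease any other $\ell_j$. The claimed bounds are non-decreasing in $n$. After deleting such examples one at a time, we may therefore assume that all $\ell_i>0$.

Only the projection of $w$ onto the span of the $u_i$ matters. Let $r\le N$ be the finite dimension of this span and $\nu$ its standard Gaussian density. The solutions form the cone $\mathcal C=\{w:w\cdot u_i>0\text{ for all }i\}$. Each $u_i$ is the inner unit normal of its own facet $\mathcal F_i$.

Let $q_i$ be the density of $w\cdot u_i$ for a random solution of $\mathcal S^{-i}$. That solution set is convex, so $q_i(t)e^{t^2/2}$ is log-concave by Prékopa's theorem. The Lemma applies with $\ell=\ell_i$ and
$$\alpha_i=\frac1{\omega(\mathcal S)}\int_{\mathcal F_i}\nu,\qquad\beta_i=\bar w\cdot u_i,\qquad\text{where}\quad\bar w=\frac1{\omega(\mathcal S)}\int_{\mathcal C}w\,\nu(w)\,dw.$$
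Since $w\,\nu(w)=-\nabla\nu(w)$, the divergence theorem gives
$$\bar w=\sum_i\alpha_iu_i,\qquad\text{and hence}\qquad|\bar w|^2=\sum_i\alpha_i\beta_i.\tag{10}$$
Part (i) of the Lemma now yields
$$\tfrac12\Lambda(\mathcal S)\le|\bar w|^2\le n.\tag{11}$$

For (a), note that conditioning a standard Gaussian on a cone does not change the law of its length. By Jensen's inequality $|\bar w|^2\le r\le N$, and (11) gives the claim.

For (b), put $A=\sum_i\alpha_i$ and $\tau^2=\frac{32}3\ln(e+n\gamma^2)$. By (10), $\gamma A\le v\cdot\bar w\le|\bar w|$. Part (iii) then gives
$$\gamma^2A^2\le|\bar w|^2\le(\tau+1)A+3\gamma^{-2}.$$
So $\xi=\gamma^2A$ satisfies $\xi^2\le(\tau+1)\xi+3$, which forces $\xi\le\tau+2$. By (ii),
$$\Lambda(\mathcal S)\le\sqrt{\pi/2}\,(\tau+2)\gamma^{-2}\le7\gamma^{-2}\sqrt{\ln(e+n\gamma^2)}.$$

For (c), combine (ii), (10) and (11):
$$\sum_i(v\cdot u_i)\ell_i\le\sqrt{\pi/2}\;v\cdot\bar w\le\sqrt{\pi n/2}.\qquad∎$$

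**Corollaries 1 and 2:**

*Proof.* For $\theta=1/2$, the bound (4) is at most $2^ke^{-(\varepsilon-\rho)n/2}$. Theorem 2(a) and (b), with $\rho=0$, give (5) and (6). For (7), take $R=\{v\cdot u\ge\gamma\}$. Theorem 2(c) allows $k=\sqrt{\pi n/2}/\gamma$, and $\sqrt{\pi/2}\,\ln2<1$. If $\rho(\gamma)\ge\varepsilon$, then (7) is trivial.

With the same $R$ and $k$, take $n$-th roots in (4). Let first $n\to\infty$ and then $\theta,\gamma\to0$. This gives
$$\limsup_{n\to\infty}\langle\phi_\varepsilon\rangle^{1/n}\le1-\varepsilon\qquad\text{for each }\varepsilon\in(0,1).\tag{12}$$
In particular $D([0,\varepsilon))>0$ for each $\varepsilon>0$, since otherwise $\phi_\varepsilon=1$. It follows that $\langle\omega\rangle^{1/n}\to1$.

If $D([\varepsilon,1))=0$, all three limits in Corollary 2 are zero. Otherwise let $\varepsilon^*<1$ be the smallest point in the support of $D$ restricted to $[\varepsilon,1]$. Then $b_n^{1/n}\to1-\varepsilon^*$ and $\phi_\varepsilon=\phi_{\varepsilon^*}$. Since $\omega\le1$, we have $\langle\phi_\varepsilon\rangle\ge b_n$. Inequality (12) at $\varepsilon^*$ is the matching upper bound. ∎

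**Theorem 3:**

*Proof.* The positive constants $c,C,C_1$ depend only on $P,H,a,\varepsilon,\delta$. Steps 1 and 2 are versions of known facts about network kernels [25], [26], included for completeness.

*Step 1: the limit kernel.* By positive homogeneity we may take the weights to be independent standard Gaussians. We may also rescale the activation to $\sigma(t)=pt+q|t|$ with $p,q>0$ and $p^2+q^2=1$. For standard Gaussians $Z,Z'$ with correlation $t$,
$$\kappa(t):=\mathbb E\,\sigma(Z)\sigma(Z')=p^2t+q^2\kappa_0(t),\qquad\kappa_0(t)=\mathbb E|ZZ'|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$
Let $\kappa_H$ be the $H$-fold composition of $\kappa$, and let $K(x,x')=\kappa_H(x\cdot x')$.

With layer widths $m_l\ge m$, put $\hat\psi_0(x)=x$ and $\hat\psi_l=m_l^{-1/2}\sigma(W_l\hat\psi_{l-1})$. Given the hidden weights, the rescaled output is a centered Gaussian process with covariance $\hat K(x,x')=\hat\psi_H(x)\cdot\hat\psi_H(x')$. We have
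$$\operatorname{Prob}\{|\hat K(x,x')-K(x,x')|>t\}\le Ce^{-cmt^2}\qquad(0<t\le1).\tag{13}$$
To see this, let $\Gamma$ be the $2\times2$ Gram matrix of the two inputs at one layer, and suppose its diagonal lies in $[1/2,3/2]$. Each entry at the next layer is an average of at least $m$ independent, uniformly sub-exponential variables with mean $\sqrt{\Gamma_{ii}\Gamma_{jj}}\,\kappa(\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}})$. This mean is Lipschitz in $\Gamma$ because $|\kappa|,|\kappa'|\le1$. Bernstein's inequality and induction over the layers give (13).

Write $\succeq$ for coefficientwise comparison of power series. From $\kappa_0''(t)=\frac2\pi(1-t^2)^{-1/2}$ we see that $\kappa_0\succeq0$, and that its coefficient of $t^j$ is at least $\frac2\pi j^{-3}$ for even $j\ge2$. Moreover,
$$\kappa\circ\kappa\succeq p^2\kappa+\tfrac{q^2}{\pi}\kappa^2,\qquad\kappa\succeq q^2\kappa_0,\qquad\kappa^2\succeq2p^2q^2\,t\,\kappa_0,\qquad\kappa_{l+1}\succeq p^2\kappa_l\quad(l\ge1).$$
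For $H\ge2$ it follows that
$$\kappa_H(t)\succeq c\,(1+t)\,\kappa_0(t).\tag{14}$$
A power series in $x\cdot x'$ with non-negative coefficients is a positive semidefinite kernel. Since $K$ is continuous and $K(x,x)=1$, we can write $K(x,x')=\psi(x)\cdot\psi(x')$ with unit vectors $\psi(x)\in\ell^2$. We call the resulting linear classifier the *limit model*, and write $\phi^\infty_\varepsilon$ for its fraction of bad solutions.

*Step 2: the limit model is separable.* If the difference of two kernels is positive semidefinite, the reproducing kernel Hilbert space of the larger contains that of the smaller [27]. By (14), the space of $K$ contains that of $(1+x\cdot x')\kappa_0(x\cdot x')$. It therefore contains all functions
$$x\mapsto\sum_{j=0}^dx_j\int_{\mathbb S^{d-1}}|s\cdot x|\,a_j(s)\,ds,\qquad x_0:=1,\quad a_j\in L^2(\mathbb S^{d-1}).$$
Every smooth even function on the sphere is such an integral with a continuous $a_j$ [28]. Every smooth odd function $f$ equals $\sum_{j\ge1}x_j\,(x_jf)$, where each $x_jf$ is even. So every smooth function is of the form $v\cdot\psi(x)$ with $v\in\ell^2$.

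Each open set is the positivity set of a smooth non-negative function. Choose such functions $f_\pm$ for $U_\pm$. Then $y\,(f_+-f_-)(x)>0$ almost surely, and Corollary 2 gives
$$\langle\phi^\infty_{\varepsilon-\delta/2}\rangle\le C(1-\varepsilon+\delta)^n.\tag{15}$$

*Step 3: comparison on finitely many inputs.* Take $M$ distinct labelled inputs, and let $\lambda$ be the least eigenvalue of their kernel matrix $K$. With $t_{ik}=x_i\cdot x_k$, the matrix $((1+t_{ik})t_{ik}^j)_{ik}$ tends to $2I$ as $j\to\infty$. By (14), $0<\lambda\le1$. If $|t_{ik}|\le1-\Delta$ for all $i\neq k$, choose an even $j\in[M/\Delta,3M/\Delta]$. The off-diagonal entries of each row then sum to at most $2Me^{-M}\le1$, and so
$$\lambda\ge c\,(\Delta/M)^3.\tag{16}$$

Call the inputs *admissible* if $m\ge C_1M^5\lambda^{-3}$. We claim that, for large enough $C_1$, each pattern of correct and incorrect predictions on admissible inputs has the same probability for the network as for the limit model, up to a factor $2$ in either direction.

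In the limit model a pattern is an orthant for $\mathcal N(0,K)$. Since $\det K\le1$, the density at $z$ is at least $(2\pi)^{-M/2}e^{-|z|^2/(2\lambda)}$. Each orthant thus has probability at least $(\lambda/4)^{M/2}$.

By (13) and admissibility, all entries of $\hat K-K$ have modulus at most $\lambda/(4M^2)$, except with probability
$$CM^2e^{-cm\lambda^2/M^4}\le\tfrac14(\lambda/4)^{M/2}.$$
Outside this exception, $\hat K$ lies between $(1-\eta)K$ and $(1+\eta)K$ in the semidefinite order, with $\eta=1/(4M)$. Compare its Gaussian density with those of $\mathcal N(0,(1\pm\eta)K)$, and use that orthants are invariant under scaling. The orthant probabilities of $\hat K$ and $K$ then differ by a factor of at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^{M/2}\le e^{1/3}.$$
The claim follows from $\frac34e^{-1/3}>\frac12$ and $e^{1/3}+\frac14<2$.

*Step 4: from patterns to true errors.* Draw an independent test set $\mathcal S'$ of size $n'\le Cn$, where $n'$ is chosen so that
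$$\zeta:=e^{-n'\delta^2/8}\le\tfrac14(1-\varepsilon)^n.$$
Let $\mathcal G_{n,m}$ consist of those $\mathcal S$ for which the distinct inputs of $\mathcal S\cup\mathcal S'$ are admissible with probability at least $3/4$ over $\mathcal S'$. Say that $w$ *fails* if it misclassifies at least $(\varepsilon-\delta/4)n'$ test examples. By Hoeffding's inequality, $w$ fails with probability at least $1-\zeta$ if $E(w)\ge\varepsilon$. It fails with probability at most $\zeta$ if $E(w)<\varepsilon-\delta/2$.

Fix $\mathcal S\in\mathcal G_{n,m}$. By Step 3 the network has $\omega(\mathcal S)>0$. For a random solution of the network, the probability that it fails and the inputs are admissible is at least $\phi_\varepsilon(\mathcal S)/2$.

For fixed admissible inputs, the probability that a random solution fails is a ratio of two sums of pattern probabilities. By Step 3 it is at most four times its value in the limit model. Averaging over $\mathcal S'$ gives
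$$\phi_\varepsilon(\mathcal S)\le8\big(\phi^\infty_{\varepsilon-\delta/2}(\mathcal S)+\zeta\big).$$
Together with (15), this proves (8).

By Markov's inequality, $r_{n,m}\le4\operatorname{Prob}\{m<C_1M^5\lambda^{-3}\}$, where $M\le Cn$. Since $\lambda>0$, this proves (a).

If the input density is bounded, some pair has $|t_{ik}|>1-\Delta$ with probability at most $Cn^2\Delta^{1/2}$. By (16), all other samples are admissible for $\Delta=C(n^{14}/m)^{1/9}$. This gives (b), which is trivial if this $\Delta$ exceeds one.

*Step 5: classes at positive distance.* Here the standard margin argument [21] suffices. Choose a smooth $f$ with $yf(x)\ge1$ almost surely. By Step 2, the limit model has a margin $\gamma\in(0,1]$. Every convex combination of the $y_i\psi(x_i)$ therefore has squared length at least $\gamma^2$.

Let $m\ge C\ln(2n)$. By (13), with probability at least $1/2$ all entries of $\hat K-K$ on $\mathcal S$ have modulus at most $\gamma^2/2$. The vectors $\hat u_i=y_i\hat\psi_H(x_i)$ then satisfy $|\hat u_i|^2\le3/2$, and their convex hull has distance at least $\gamma/\sqrt2$ from the origin. So some unit vector $\hat v$ has $\hat v\cdot\hat u_i\ge\gamma/\sqrt2$ for all $i$.

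Write $w_{\rm out}=t\hat v+w_\perp$ with $w_\perp\perp\hat v$, and put $\tau^2=6\gamma^{-2}\ln(2n)>4$. We have $t\ge\tau$ with probability at least $e^{-\tau^2}$. Independently, $w_\perp\cdot\hat u_i>-\tau\gamma/\sqrt2$ holds for all $i$ with probability at least $1-ne^{-\tau^2\gamma^2/6}=1/2$. When both events occur, the network is a solution. Hence $\omega(\mathcal S)\ge\frac14(2n)^{-6/\gamma^2}$ almost surely, and by (1)
$$\langle\phi_\varepsilon\rangle\le4(2n)^{6/\gamma^2}(1-\varepsilon)^n\le C(1-\varepsilon+\delta)^n.$$
For these $m$ we may thus let $\mathcal G_{n,m}$ contain all training sets, which proves (c). ∎

**Theorem 4:**

*Proof.* Put $s=4\gamma\le1$, $\tau=\sqrt{\ln(ns^2)}$ and $p=\tau/(8ns^2)$. Take vectors $a_1,a_2$ of length $s$ with $a_1\cdot a_2=-s^2/2$, and orthonormal vectors $e_1,\dots,e_J$ orthogonal to both. An example is
$$u=(a_i+e_j)/\sqrt{1+s^2}.$$
Its type $i$ equals $2$ with probability $p$ and $1$ otherwise. Its index $j$ is uniform and independent of the type. The direction of $a_1+a_2$ has margin $s/(2\sqrt{1+s^2})\ge\gamma$.

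Choose $J$ so large that the $n$ training indices and one test index are distinct with probability at least $1/2$. Let $n_1,n_2$ count the two types in $\mathcal S$. Independently of the indices, Markov's inequality gives $n_2\le\tau/(4s^2)$ with probability at least $1/2$, and then $n_1\ge n/2$. Fix training examples and a test index for which both events occur.

Let $\Phi$ be the standard normal distribution function. For a random solution, the density of $(U,V)=(w\cdot a_1,w\cdot a_2)$ is proportional to its Gaussian density times $\Phi(U)^{n_1}\Phi(V)^{n_2}$. Multiplying a Gaussian density by a log-concave function does not increase the variance of a linear functional [24]. So $U$ and $V$ have variance at most $1$.

Put $h=\Phi'/\Phi$, $A=n_1\mathbb Eh(U)$ and $B=n_2\mathbb Eh(V)$. Gaussian integration by parts gives
$$\mathbb EU=s^2(A-B/2),\qquad\mathbb EV=s^2(B-A/2).$$
Suppose that $\mathbb EV\ge0$. The Mills ratio bound $h(t)\le1+\max(-t,0)$ gives $B\le2n_2$. Then $A\le2B\le\tau/s^2$, and hence $|\mathbb EU|\le\tau$. From $h\ge\Phi'$ and Jensen's inequality we obtain
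$$\tau\ge s^2A\ge\frac{ns^2}2\cdot\frac{e^{-(\tau^2+1)/2}}{\sqrt{2\pi}}=\frac{\sqrt{ns^2}}{2\sqrt{2\pi e}}.$$
This is false for $ns^2\ge480$. Therefore $\mathbb EV<0$, and Cantelli's inequality gives $\operatorname{Prob}\{V\le1\}\ge1/2$.

For the unseen test index $j$, the coordinate $w\cdot e_j$ is a standard Gaussian independent of $V$. A test example of type $2$ is thus misclassified with probability at least $\Phi(-1)/2>1/13$. Altogether $E_n\ge p/52$, which proves the theorem. ∎

**Theorem 5:**

*Proof.* Call $w$ good if $E(w)<\varepsilon$, and let $G=\omega-\omega_\varepsilon$. We begin with a form of the classical comparison with comonotone sums [29]. Let $T'$ be a random variable in $[0,1]$. Suppose that, under some law of $\mathcal S$, each good $w$ is a solution with probability at least $\operatorname{Prob}\{T'>E(w)\}$. We claim that $f(t)=1/(b_n+t)$ then satisfies
$$\mathbb Ef(G)\le\mathbb Ef(g(T')).\tag{17}$$
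On $[0,g(1)]$, the convex decreasing function $f$ is a constant plus a non-negative mixture of the functions $(s-\cdot)_+$ with $0\le s\le g(1)$. It suffices to treat these.

Given $s$, choose a weight $\chi(w)\in[0,1]$ on the good classifiers with $\int\chi\,d\mu=s$. Let it equal $1$ below some error level, be constant on that level, and equal $0$ above it. Then $(s-G)_+\le\int\chi\,\mathbf 1\{w\text{ is not a solution}\}\,d\mu$. The mean of the right-hand side is at most
$$\mathbb E\int\chi\,\mathbf 1\{E(w)\ge T'\}\,d\mu=\mathbb E\,(s-g(T'))_+.$$
This proves (17).

For every $\mathcal S$ we have $\phi_\varepsilon\le(b_n+\omega_\varepsilon)f(G)$. By (17) with $T'=T$, the term $b_nf(G)$ has mean at most $\Psi_n$.

For the other term, fix a bad $w_0$ with error $E_0<1$ and condition on its being a solution. The examples remain independent, and a good $w$ now errs with probability at most $E(w)/(1-E_0)$. So (17) applies with $T'=(1-E_0)T$. The density of this variable is at most $1/(1-E_0)$ times the density $n(1-t)^{n-1}$ of $T$. Multiply by the probability $(1-E_0)^n$ of the condition and integrate over $w_0$:
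$$\langle\omega_\varepsilon f(G)\rangle\le b_{n-1}\,\mathbb Ef(g(T))=\frac{b_{n-1}}{b_n}\Psi_n.$$
This proves the upper bound.

For the lower bound, let the input $(t,j)$ be uniform on $[0,1]\times\{1,\dots,J\}$, with a constant label. The parameters are $E\sim D$ and independent uniform variables $s_1,\dots,s_J\in[0,1]$. If $E<\varepsilon$, the classifier errs exactly when $t\le E$. Otherwise it errs exactly when $(t+s_j)\bmod1<E$. In both cases its true error is $E$, so the DOC is $D$.

When the $n$ training indices are distinct, $\omega_\varepsilon=b_n$ and $G=g(\min_it_i)$. This event is independent of the $t_i$, and its probability tends to one as $J\to\infty$. Hence the supremum of $\langle\phi_\varepsilon\rangle$ is at least $\Psi_n$. ∎
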